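\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}\,}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\piv}{\mathrm{piv}}
\newcommand{\tcut}{\tau_{\mathrm{cut}}}
\newcommand{\tsep}{\tau_{\mathrm{sep}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Low-Density Joint Network-Source Codes Cannot Beat Separation in Worst-Case Networks}
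\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the multicast of a binary memoryless source over an acyclic network whose terminals differ in max-flow and in side information. Joint network-source codes reach the cut-set bound, whereas separating the two codes may require extra capacity. It has been proposed to combine optimal rates with simple decoding by letting each terminal extract, from its inputs, the syndrome of a sparse parity-check matrix. We determine how far this approach can go in the worst case over networks. Fix finitely many classes of terminals, with given conditional entropies and with max-flows proportional to a parameter $w$. Given more capacity than a layered separation scheme needs, a constant number of non-zeros per source bit suffices on every network. Given any fixed fraction less, there are networks, of size exponential in a power of $w$, on which some terminal needs $w^{1-o(1)}$ non-zeros per source bit. This holds for every block length and every network code, linear or not. The exponent is tight: on the same networks, $O(w\log w)$ suffices anywhere above the cut-set bound. The lower bound also holds, for some class and with constant probability, when terminals receive uniformly random linear combinations of the packets of a fixed encoder. The main tool is an entropy inequality which shows that, once a little information is revealed, a sparse parity check depends on few of the messages from which it was computed.
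\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
In this work, we ask whether a low-density source code can survive network coding. A source $X$ is observed at a node $s$ of a noiseless network. It is demanded by several terminals, and each terminal $t$ holds its own side information $Y^t$. A typical example is the distribution of a file to users who have different older versions of it and connections of different speeds.

For one link, the problem is well understood. The rate $\Ent(X|Y)$ is optimal \cite{SW}, it is achieved by sending the syndrome of a linear code \cite{Wyner}, and low-density parity-check (LDPC) codes make the decoding practical \cite{LXG}. The optimal rates are also known for networks: it is enough that the max-flow to each terminal exceed its conditional entropy \cite{Ho,BE}. The codes behind this result, however, have no structure. One can restore the structure by separating source coding from network coding, but separation is in general suboptimal \cite{RJCE}. The practical schemes of \cite{Wu,MBM,SCM} accordingly give up some rate or restrict the network.

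Avin, Borokhovich, Cohen and Lotker \cite{ABCL} suggested a way around this dilemma. If the source uses a matrix $H$ and the network presents terminal $t$ with a transfer matrix $B_t$, the terminal may apply a matrix $P_t$ of its own and decode with $HB_tP_t$. The task is then to design the source code, the network code and the matrices $P_t$ so that all these products are sparse. They bounded the density obtained from a random $H$ by a distortion-rate function. The bound tends to zero in a limit where the side information is weak, and therefore comparable, at all terminals. This leaves open what the best joint design achieves when the terminals are truly different. The classical lower bounds on parity-check density \cite{Gallager,SU} say little here. They grow logarithmically as the gap to capacity closes, and they do not involve the network. We know of no earlier lower bound that grows with the network.

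\paragraph{Main Contribution:}
We settle this question in the worst case over networks, and the answer is a sharp threshold (Theorem \ref{thm main}). Fix finitely many classes of terminals, with max-flows proportional to $w$. Above the capacity needed by layered multicast, which is a separation scheme, $O(1)$ non-zeros per source bit suffice on every network. At any fixed distance below it, there are networks on which $w^{1-o(1)}$ non-zeros per source bit are necessary. Up to the $o(1)$, this is the cost of dense random matrices applied to one generation of packets at a time. On these networks, sparsification therefore gains almost nothing until separation itself becomes possible.

The lower bound allows any block length, any non-linear operations at the nodes, and any processing of a terminal's inputs. It tolerates auxiliary variables, common to all terminals, at a logarithmic cost. Its networks have logarithmic depth and relays of in-degree at most two, but their size is $2^{w^{O(1)}}$. No special network is needed when the terminals receive uniformly random combinations of the source packets (Theorem \ref{thm random}). Both results concern the sparsity of parity-check matrices. They are not lower bounds on the running time of other decoders, such as the successive decoders used in \cite{YB} for broadcast channels.

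The proof draws on several known ideas. Revealing random coordinates in order to destroy short linear relations goes back to the bound of Katz and Trevisan on locally decodable codes \cite{KT}, and to the pinning lemmas of \cite{Montanari,CEGHR}. Our last step adapts the converse for priority encoding and multilevel diversity coding \cite{PET,YZ}. The idea of forcing a code to mix, by placing a bottleneck behind every small set of edges, was suggested by the network of \cite{ZK}. The main new ingredient is Lemma \ref{lem few}, which bounds the number of messages on which a sparse check can depend.

Section \ref{prelim} sets up the model. Section \ref{main} states the main theorem and proves its lower bound. Section \ref{random} treats random network coding, and Section \ref{conc} concludes. The two upper bounds use standard constructions and are proved in Appendix \ref{app}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
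\section{Preliminaries}\label{prelim}
\paragraph{Network and Source Model:}
A network is a finite directed acyclic graph with unit-capacity edges, possibly parallel, a source node $s$, and terminals that have no outgoing edges. Its \emph{depth} is the number of edges in a longest path. Node $s$ observes i.i.d.\ uniform bits $X^n$. Terminal $t$ observes $Y^{t,n}$, where the pairs $(X_i,Y^t_i)$ are i.i.d.\ over a finite alphabet. We write $[r]=\{1,\ldots,r\}$, and $\log$ is to base $2$.

A \emph{profile} consists of numbers $0<f_1<\cdots<f_J\le1$ and $0<h_1<\cdots<h_J\le1$. For a positive integer $w$, put $w_j=\lceil f_jw\rceil$. A \emph{$w$-network} is a network in which every terminal $t$ belongs to a class $j\in[J]$, meaning that
\[
\mathrm{maxflow}(s,t)=w_j,\qquad \Ent(X|Y^t)=h_j .
\]
In a code of block length $n$, all edges carry the same positive number of bits. The message on an edge leaving $s$ is any function of $X^n$. The message on any other edge is any function of the messages entering its tail. The \emph{load} of the code is $w/n$ times the number of bits per edge. Thus, at load at most $\tau$, an edge carries at most $\tau n/w$ bits, and $n\ge w/\tau$.

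\paragraph{Syndrome Codes:}
As in \cite{ABCL}, parity checks are the columns of a matrix, and $\nnz$ counts non-zero entries.
\begin{definition}\label{def code}
A \emph{syndrome code} is a code together with a map $\phi:\F^n\to\F^m$, $m\ge n$, and a binary matrix $H_t$ with $m$ rows for each terminal $t$. The syndrome of $t$ is $\phi(X^n)H_t$. The code has \emph{error at most $\eta$} if the following hold.
\begin{enumerate}
\item With probability at least $1-\eta$, all terminals correctly compute their syndromes from their incoming messages.
\item For each $t$, $X^n$ can be recovered from the syndrome of $t$ and $Y^{t,n}$ with probability at least $1-\eta$.
\end{enumerate}
The \emph{weight} of the code is $\max_t\nnz(H_t)/n$. The code is \emph{linear} if $\phi$ is the identity, all node operations are $\F$-linear, and each syndrome is a linear function of the terminal's incoming messages.
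\end{definition}
The schemes of \cite{ABCL} are linear syndrome codes with $H_t=HB_tP_t$. The map $\phi$ additionally lets the checks involve auxiliary variables, such as the states of an accumulator. The weight is the number of Tanner graph edges per source bit, so it measures the cost of one round of message passing. Unlike the fraction of non-zero entries, it cannot be lowered merely by placing independent blocks side by side.

\paragraph{The Cut-Set Bound and Separation:}
With $h_0=0$, define
\[
\tcut=\max_{j}\frac{h_j}{f_j},\qquad\qquad
\tsep=\sum_{j=1}^J\frac{h_j-h_{j-1}}{f_j}.
\]
Up to the rounding of $w_j$, $\tcut$ is the least load permitted by the cut-set bound. The load $\tsep$ is that of layered multicast, the network version of priority encoding \cite{PET}. In this scheme the source forms nested syndromes. The $j$th layer, of $n(h_j-h_{j-1})$ bits, is then multicast in a session of its own to the classes $j,\ldots,J$.

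\paragraph{Random Messages:}
The lower bounds involve two kinds of randomness. The first is a source word $\xi$, with an arbitrary distribution of full support on a finite set. A \emph{message} is a function of $\xi$. The second consists of choices made in the analysis, such as edges and coordinates, which are independent of $\xi$. A \emph{random message} is a message selected by such choices.

Entropy $\Ent$ and mutual information $\I$ are computed over $\xi$, with the choices held fixed. The symbols $\E$ and $\Pr$ refer to the choices. Random messages are called independent, or i.i.d., when the choices that select them are. We use the following standard form of the chain rule (cf.\ \cite{Montanari}).

\begin{fact}\label{fact chain}
Let $U,W$ be random messages with $\Ent(U)\le N$. Let $\Gamma,\Gamma_1,\Gamma_2,\ldots$ be i.i.d.\ random messages independent of $(U,W)$, and let $\alpha$ be uniform in $[L]$ and independent of all these. Then $\E\I(U;\Gamma|W,\Gamma_1,\ldots,\Gamma_\alpha)\le N/L$.
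\end{fact}
Indeed, for each value of $\alpha$ we may replace $\Gamma$ by $\Gamma_{\alpha+1}$. The $L$ resulting terms sum to at most $\E\Ent(U)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Threshold for Low-Density Decoding}\label{main}
Our main result describes the worst-case weight on both sides of $\tsep$.

\begin{theorem}\label{thm main}
Fix a profile and a number $\tau>0$. The constants $C$ and $\eta$, and those in $O(\cdot)$, depend only on the profile and $\tau$.
\begin{enumerate}
\item[(a)] If $\tau>\tsep$, then every $w$-network has linear syndrome codes with load at most $\tau$, arbitrarily small error, and weight at most $C$.
\item[(b)] If $\tau<\tsep$, then there is $\eta>0$ with the following property. For every $\epsilon>0$ and all sufficiently large $w$, there is a $w$-network on which every syndrome code with load at most $\tau$ and error at most $\eta$, whatever its lengths $n$ and $m$, has weight at least
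\[
\frac{w^{1-\epsilon}}{\log(2m/n)} .
\]
The network has depth $O(\log w)$ and size $2^{w^{O(1)}}$, and its non-terminal nodes have in-degree at most two.
\item[(c)] If $\tau>\tcut$, then every $w$-network of depth $\Delta$ has linear syndrome codes with load at most $\tau$, arbitrarily small error, and weight at most $Cw\log(2w\Delta)$.
\end{enumerate}
\end{theorem}

Without auxiliary variables, the denominator in (b) equals $1$. For $\tcut<\tau<\tsep$, the optimal weight on the networks of (b) is then $w^{1\pm o(1)}$, and it drops to a constant when $\tau$ passes $\tsep$.

This interval can be long. Take $f_j=h_j=2^{j-J}$, so that each max-flow matches the terminal's needs. Then $\tcut=1$ and $\tsep=(J+1)/2$. Already with two classes, low density costs $50\%$ extra capacity. On the other hand, $\tsep\le\tcut(1+\ln(h_J/h_1))$ for every profile. The limit of comparable side information considered in \cite{ABCL} is thus one in which the interval closes.

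The proof of (b) has three parts. We first show that a sparse check computed from $\Lambda$ messages hardly depends on a random one of them. We then show that information which hardly depends on any single group of a terminal's inputs must pay the load $\tsep$. Finally, we construct a network in which the first property implies the second.

\subsection{Sparse Checks Depend on Few Messages}
No network appears in this subsection. Let $\bx=\bx(\xi)\in\F^m$. For $\Pi\subseteq[m]$, let $\bx_\Pi$ be the restriction of $\bx$ to $\Pi$, and let $\F^\Pi$ be the space of vectors supported in $\Pi$. For a message $W$, define
\[
V(W)=\{\bc\in\F^m:\ \bc\cdot\bx\text{ is a function of }W\}.
\]
This is a subspace, even when $W$ is not linear, and $V(W)+\F^\Pi\subseteq V(W,\bx_\Pi)$.

We write $|\bc|$ for Hamming weight. A \emph{circuit} of a subspace $V\subseteq\F^m$ is a non-zero vector of $V$ whose support is minimal under inclusion. Since the field is binary, every vector of $V$ is a sum of circuits with disjoint supports. A set $\Pi\subseteq[m]$ is \emph{$\delta$-random} if it contains each coordinate independently with probability $\delta$.

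The first lemma says that few short circuits survive the revelation of random coordinates.

\begin{lemma}\label{lem circuits}
For every subspace $V\subseteq\F^m$ and a $\delta$-random set $\Pi$,
\[
\sum_{\bc\text{ a circuit of }V}\delta^{|\bc|-1}\,\Pr\big(\bc\text{ is a circuit of }V+\F^\Pi\big)\le m .
\]
\end{lemma}
\begin{proof}
Fix a coordinate $i$. For a circuit $\bc$ whose support $C$ contains $i$, let $E_\bc$ be the event that no non-zero vector of $V+\F^{\Pi\setminus C}$ is supported in $C\setminus\{i\}$. This event holds whenever $\bc$ is a circuit of $V+\F^\Pi$, and it depends only on $\Pi\setminus C$. Hence the event $E'_\bc=E_\bc\cap\{C\setminus\{i\}\subseteq\Pi\}$ has probability $\delta^{|\bc|-1}\Pr(E_\bc)$.

The events $E'_\bc$ are disjoint. Suppose that they hold for $\bc$ and $\bc'$, with supports $C$ and $C'$, and put $\bz=\bc+\bc'\in V$. The part of $\bz$ outside $C$ is supported in $\Pi\setminus C$. The part inside $C$ therefore lies in $V+\F^{\Pi\setminus C}$. It vanishes at $i$, so it is zero by $E_\bc$. Likewise $\bz$ vanishes on $C'$, and so $\bc=\bc'$.

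Thus the circuits through $i$ contribute at most $1$ to the sum. Summing over $i$ proves the lemma.
\end{proof}

If $\Lambda$ messages are distinct source bits, then a check of weight $k$ involves at most a fraction $k/\Lambda$ of them. The next lemma shows that almost the same is true of arbitrary messages, provided that we reveal a few coordinates and $\Lambda$ further messages. The dependence on $\delta$ is only logarithmic, which is essential in the application.

\begin{lemma}\label{lem few}
For every $\epsilon>0$ there is $\Lambda_0$ such that the following holds for all integers $\Lambda\ge\Lambda_0$ and all reals $k>0$ and $0<\delta\le1$. Let $Z$ be a fixed message. Let $P_1,\ldots,P_{2\Lambda}$ be random messages, selected from one family by i.i.d.\ indices $\omega_1,\ldots,\omega_{2\Lambda}$. Let $\bc_1,\bc_2,\ldots$ be a finite list, determined by $\omega_1,\ldots,\omega_\Lambda$, of vectors of weight at most $k$ in $V(Z,P_1,\ldots,P_\Lambda)$. Put $S_l=\bc_l\cdot\bx$ and $S=(S_l)_l$. Independently, let $\Pi$ be $\delta$-random and let $\lambda$ be uniform in $[\Lambda]$. Then
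\[
\E\Ent\big(S\,\big|\,Z,\bx_\Pi,(P_u)_{u\in[2\Lambda]\setminus\{\lambda\}}\big)
\le \delta m+k\Lambda^{\epsilon-1}\ln(e/\delta)\;\E\Ent(S|Z).
\]
\end{lemma}
\begin{proof}
We may assume that $1\le k<\Lambda$, as the other cases are trivial. Think of the messages as arriving one at a time, with $t$ denoting time. By symmetry, the positions on which a circuit at time $t$ depends are spread evenly over $[t]$. A vector that was already known somewhat earlier depends on none of the latest positions. We play these two facts against each other, using Lemma \ref{lem circuits} for a union bound over circuits.

\medskip\noindent\emph{Step 1: A short list of circuits.}
Put $\rho=\Lambda^3$ and $\theta=\ln(\rho/\delta)$. We may generate $\Pi$ so that it contains independent $(\delta/\rho)$-random sets $\Pi_1,\ldots,\Pi_\rho$. For $i\in[\rho+1]$, put
\[
Z^i=(Z,\bx_{\Pi_1\cup\cdots\cup\Pi_{i-1}}),\qquad V_t^i=V(Z^i,P_1,\ldots,P_t).
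\]
Choose $i$ uniformly in $[\rho]$, and write $V_t=V_t^i$. Let $\cD_t$ be the set of circuits of $V_t$ that are also circuits of $V_t+\F^{\Pi_i}$. Given $i$, the set $\Pi_i$ is independent of $V_t$, so Lemma \ref{lem circuits} gives
\begin{equation}\label{eq list}
\sum_{\bc}e^{-\theta|\bc|}\Pr(\bc\in\cD_t)\le \delta m/\rho .
\end{equation}

Call $\bc_l$ \emph{tame} if, for every $\Lambda<t\le2\Lambda$, all circuits of $V_t$ supported in $\supp\bc_l$ belong to $\cD_t$. Fix all choices except $i$. The integer
\[
\sum_{t=\Lambda+1}^{2\Lambda}\dim\big(V_t^i\cap\F^{\supp\bc_l}\big)
\]
is non-decreasing in $i$ and lies between $0$ and $k\Lambda$. If it has the same value at $i$ and at $i+1$, then $\bc_l$ is tame, because $V_t^i\subseteq V_t^i+\F^{\Pi_i}\subseteq V_t^{i+1}$. Hence
\begin{equation}\label{eq tame}
\Pr(\bc_l\text{ is not tame}\mid\omega_1,\ldots,\omega_\Lambda)\le k\Lambda/\rho\le1/\Lambda .
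\end{equation}

\medskip\noindent\emph{Step 2: Pivotal positions.}
Set
\[
\ell=\lceil2/\epsilon\rceil+1,\quad Q=\lceil\Lambda^{1/\ell}\rceil,\quad d=\lceil\log\Lambda\rceil,\quad
a=\Big\lfloor\frac{\Lambda}{\ell Qd}\Big\rfloor,\quad b=\frac{4\Lambda}{a}.
\]
For large $\Lambda$ we have $a\ge1$ and $b\le8\ell Qd$. For $0\le\sigma\le\ell$, let $t_\sigma=\Lambda+(\ell-\sigma)Qda$, so that $\Lambda=t_\ell<\cdots<t_0\le2\Lambda$. \emph{Epoch} $\sigma\in[\ell]$ is the interval $(t_\sigma,t_{\sigma-1}]$. Note that the epochs are numbered backwards in time. Each is divided into $Qd$ consecutive \emph{windows} of length $a$.

We define subspaces $\{0\}=R_0\subseteq R_1\subseteq\cdots\subseteq R_\ell$ recursively. Given $R_\sigma$, the pivotal positions of a vector $\by$ are
\[
\piv_\sigma(\by)=\Big\{u\in[2\Lambda]:\ \by\notin V\big(Z^i,(P_v)_{v\in[2\Lambda]\setminus\{u\}}\big)+R_\sigma\Big\}.
\]
These sets can only shrink as $\sigma$ grows. Moreover,
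\begin{equation}\label{eq piv}
\piv_\sigma(\by+\by')\subseteq\piv_\sigma(\by)\cup\piv_\sigma(\by'),
\qquad\text{and}\qquad
\piv_\sigma(\by)\subseteq[t]\ \text{ for }\by\in V_t .
\end{equation}
Let $I=(t-a,t]$ be a window of epoch $\sigma$. Call $\bc$ \emph{exceptional for $I$} if $\bc\in\cD_t$ and
\begin{equation}\label{eq exc}
|\piv_{\sigma-1}(\bc)|>b\,\big(|\piv_{\sigma-1}(\bc)\cap I|+\theta|\bc|\big).
\end{equation}
Let $R_\sigma$ be spanned by $R_{\sigma-1}$ and by the vectors that are exceptional for some window of epoch $\sigma$.

The space $R_\sigma$ is unchanged when $\omega_1,\ldots,\omega_{t_\sigma}$ are permuted. Indeed, by induction such a permutation fixes $R_{\sigma-1}$, so it acts on each set $\piv_{\sigma-1}(\bc)$ by permuting positions. For every window $I=(t-a,t]$ of epoch $\sigma$, it fixes $\cD_t$ and the positions in $I$. It therefore preserves \eqref{eq exc}.

We now bound $\dim R_\ell$. Fix a window $I=(t-a,t]$ of epoch $\sigma$, and apply a uniformly random permutation to $\omega_1,\ldots,\omega_t$. This preserves the distribution of the choices. It changes neither $\cD_t$ nor $R_{\sigma-1}$, since $t\le t_{\sigma-1}$. For $\bc\in\cD_t$, it turns $\piv_{\sigma-1}(\bc)$ into a uniformly random subset of $[t]$ of the same size, say $p$. Let $\nu$ be the number of its elements in $I$. The expectation of a convex function of a sum sampled without replacement is at most its expectation with replacement \cite[Theorem 4]{Hoeffding}. Thus, over the permutation,
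\[
\E e^{-\nu}\le\big(1-(1-e^{-1})a/t\big)^p\le e^{-pa/(2t)}\le e^{-p/b}.
\]
Condition \eqref{eq exc} says that $e^{p/b-\nu}>e^{\theta|\bc|}$. By Markov's inequality, it has probability at most $e^{-\theta|\bc|}$. There are at most $\Lambda\le\rho$ windows, so \eqref{eq list} yields
\begin{equation}\label{eq R}
\E\dim R_\ell\le\delta m .
\end{equation}

\medskip\noindent\emph{Step 3: Tame vectors have few pivotal positions.}
This step is deterministic. Let $\beta_0=0$ and $\beta_\sigma=9\ell d\,(\beta_{\sigma-1}+Q\theta)$.

\begin{claim}\label{claim}
Suppose that $\bc_l$ is tame. If $\by\in V_{t_\sigma}$, $\supp\by\subseteq\supp\bc_l$ and $|\by|<Q^\sigma$, then $|\piv_\sigma(\by)|\le\beta_\sigma|\by|$.
\end{claim}

We use induction on $\sigma$. The claim is trivial for $\by=0$, and this covers $\sigma=0$. Otherwise, start epoch $\sigma$ with the single \emph{piece} $\by$. At the end $t$ of each window, split every current piece $\bp$ into circuits of $V_t$ with disjoint supports. These become the new pieces. Let $\bp^+$ be one of largest weight among them, and let $\bp^-=\bp+\bp^+$ be the sum of the others.

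Whenever a coordinate falls in some $\bp^-$, the weight of its piece is at least halved. This happens at most $d$ times for each coordinate. Among the $Qd$ windows there is therefore one, $I=(t-a,t]$, in which
\[
\sum_{\bp}|\bp^-|\le|\by|/Q<Q^{\sigma-1},
\]
where the sum is over the pieces present at the start of $I$.

Consider such a piece $\bp$. Since $\bp^-\in V_t\subseteq V_{t_{\sigma-1}}$, the induction hypothesis gives $|\piv_{\sigma-1}(\bp^-)|\le\beta_{\sigma-1}|\bp^-|$. Since $\bp\in V_{t-a}$, it has no pivotal position in $I$, and \eqref{eq piv} gives
\[
\piv_{\sigma-1}(\bp^+)\cap I\subseteq\piv_{\sigma-1}(\bp^-).
\]
By tameness, $\bp^+\in\cD_t$. If $\bp^+$ is exceptional for $I$, then it lies in $R_\sigma$ and $\piv_\sigma(\bp^+)$ is empty. If not, then \eqref{eq exc} fails for it. In both cases,
\[
|\piv_\sigma(\bp^+)|\le b\,\big(\beta_{\sigma-1}|\bp^-|+\theta|\bp^+|\big).
\]
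As $\by=\sum_\bp(\bp^++\bp^-)$, we conclude that
\[
|\piv_\sigma(\by)|\le(1+b)\beta_{\sigma-1}|\by|/Q+b\theta|\by|\le\beta_\sigma|\by|,
\]
which proves the claim.

\medskip\noindent\emph{Step 4: The entropy bound.}
We have $\beta_\ell\le\ell(9\ell d)^\ell Q\theta$ and $\theta\le3\ln\Lambda\cdot\ln(e/\delta)$. Hence $\beta_\ell+1\le\Lambda^\epsilon\ln(e/\delta)$ once $\Lambda$ is large in terms of $\epsilon$.

Let $\mathcal{L}$ be the set of indices $l$ such that $\bc_l$ is not tame or $\lambda\in\piv_\ell(\bc_l)$. Claim \ref{claim} applies to every tame $\bc_l$ with $\sigma=\ell$, since $\bc_l\in V_\Lambda$ and $k<Q^\ell$. Together with \eqref{eq tame}, it gives
\begin{equation}\label{eq lost}
\Pr(l\in\mathcal{L}\mid\omega_1,\ldots,\omega_\Lambda)\le\frac{1+\beta_\ell k}{\Lambda}\le k\Lambda^{\epsilon-1}\ln(e/\delta).
\end{equation}
Let $W=(Z,\bx_\Pi,(P_u)_{u\ne\lambda})$. Each $S_l$ with $l\notin\mathcal{L}$ is determined by $W$ and the inner products of $\bx$ with a basis of $R_\ell$. By the chain rule,
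\begin{align*}
\Ent(S|W)&\le\dim R_\ell+\Ent\big((S_l)_{l\in\mathcal{L}}\,\big|\,Z,(S_l)_{l\notin\mathcal{L}}\big)\\
&\le\dim R_\ell+\sum_{l\in\mathcal{L}}\Ent(S_l|Z,S_1,\ldots,S_{l-1}).
\end{align*}
The entropies in the last sum depend only on $\omega_1,\ldots,\omega_\Lambda$, and their sum over all $l$ is $\Ent(S|Z)$. Taking expectations and using \eqref{eq R} and \eqref{eq lost} completes the proof.
\end{proof}

\subsection{Robust Information Pays the Separation Load}
Suppose that a terminal's inputs come in independent groups of $g$ edges. The next lemma shows that if its syndrome is almost determined without any single group, then the load is almost $\tsep$ or more. In the converse for priority encoding \cite{PET,YZ}, all receivers of a class decode the same message. Here, each terminal may decode a different one.

\begin{lemma}\label{lem layer}
Let $0<\gamma\le1$ and $N=\tau n/w$. Let $g\le\gamma f_1w$ be a positive integer, and put $r_j=\lceil w_j/g\rceil$. Let $G_1,G_2,\ldots$ be i.i.d.\ random messages of entropy at most $gN$. Let $A$ be an independent random message with $\E\Ent(A)\le2\gamma wN$. For each $j$, let $S^j$ be a random message that is always a function of $G_1,\ldots,G_{r_j}$, and suppose that
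\begin{align}
\E\Ent(S^j)&\ge(h_j-5\gamma)n,\label{eq large}\\
\E\Ent\big(S^j\,\big|\,A,(G_i)_{i\in[r_j]\setminus\{q\}}\big)&\le5\gamma gN\qquad\text{for every }q\in[r_j].\label{eq robust}
\end{align}
Then
\begin{equation}\label{eq final}
\tsep\le(1+\gamma)\tau+(5+12\tau)\gamma/f_1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $u_i=\E\Ent(G_i|A,G_1,\ldots,G_{i-1})$. By symmetry, $gN\ge u_1\ge u_2\ge\cdots\ge0$. Define
\[
\Phi(r)=\sum_{i=1}^ru_i-ru_r=\sum_{i=1}^{r-1}i\,(u_i-u_{i+1}).
\]
Fix $j$. Write $G=(G_1,\ldots,G_{r_j})$, and let $G_{-q}$ be $G$ without its $q$th entry. Since $S^j$ is a function of $G$,
\begin{align*}
\Ent(G|A)-\Ent(S^j|A)=\Ent(G|A,S^j)&\ge\sum_q\Ent(G_q|A,S^j,G_{-q})\\
&=\sum_q\big[\Ent(G_q|A,G_{-q})-\Ent(S^j|A,G_{-q})\big].
\end{align*}
Take expectations, and note that $r_jg\le f_jw+g\le(1+\gamma)f_jw\le2w$. We obtain
\begin{equation}\label{eq Phi}
\Phi(r_j)\ge\E\Ent(S^j)-\E\Ent(A)-5\gamma r_jgN\ge\big(h_j-(5+12\tau)\gamma\big)n .
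\end{equation}
Put $r_0=1$, so that $\Phi(r_0)=0$. The second formula for $\Phi$ shows that $\Phi(r_j)-\Phi(r_{j-1})\le r_j(u_{r_{j-1}}-u_{r_j})$. As $r_j/f_j\le(1+\gamma)w/g$, it follows that
\[
\sum_{j=1}^J\frac{\Phi(r_j)-\Phi(r_{j-1})}{f_j}\le(1+\gamma)\frac wg\,u_1\le(1+\gamma)\tau n .
\]
The left side equals $\sum_j\Phi(r_j)(1/f_j-1/f_{j+1})$, where $1/f_{J+1}$ is read as $0$. These coefficients are positive and sum to $1/f_1$, and $\sum_jh_j(1/f_j-1/f_{j+1})=\tsep$. Substituting \eqref{eq Phi} gives \eqref{eq final}.
\end{proof}

\subsection{Proof of Theorem \ref{thm main}(b)}\label{sec proof}
Since $\tau<\tsep$, we can fix a positive integer $L$ such that \eqref{eq final} is false for $\gamma=1/L$. Let $\eta=\gamma$. Let $\Lambda=2^d$ be the largest power of two not exceeding $w/(\log w)^3$, and put
\[
D=Ld,\qquad g=LD,\qquad M=L\,(2w2^D)^2 .
\]
For large $w$ we have $g\le\gamma f_1w$. Let $r_j=\lceil w_j/g\rceil$.

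\paragraph{The Network:}
The network is built from special edges, called \emph{pipes}, at levels $0,\ldots,D$. There are $M$ pipes at level $0$, each leading from $s$ to a head of its own. For every ordered pair of pipes at a level $h<D$, there is a pipe at level $h+1$. It has its own tail and head, and its tail receives an edge from the head of each member of the pair.

A pipe $B$ at level $h$ is thus named by a complete binary tree of height $h$ whose leaves carry labels in $[M]$. Its message $U_B$ is a function of the messages of its two subtrees. Pipes at level $D$ are called \emph{top pipes}.

Consider a class $j$ and a sequence of $w_j$ top pipes that are the last edges of $w_j$ edge-disjoint paths from $s$. For every such pair, we add a terminal with one edge from the head of each of these pipes. Its max-flow is $w_j$, and we give it any side information with conditional entropy $h_j$. The result is a $w$-network of depth $2D+2$. There are $M^{2^D}$ top pipes and $2^D\le w^L$, so its size is $2^{w^{O(1)}}$.

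\paragraph{Removing Errors and Heavy Checks:}
Suppose, for a contradiction, that a syndrome code has load at most $\tau$, error at most $\eta$, and weight less than $w^{1-\epsilon}/\log(2m/n)$. Put
\[
N=\frac{\tau n}{w},\qquad k=\frac{w^{1-\epsilon}}{\gamma\log(2m/n)},\qquad\delta=\frac{\gamma N}{m}.
\]
We have $\ln(e/\delta)=O(\log w)\cdot\log(2m/n)$. Hence, for large $w$ and uniformly in $n$ and $m$,
\begin{equation}\label{eq param}
n\ge2/\gamma,\qquad\delta\le1,\qquad k\Lambda^{\epsilon/2-1}\ln(e/\delta)\le\gamma .
\end{equation}

Let $\xi$ be $X^n$ conditioned on the event that all terminals compute their syndromes correctly, and let $\bx=\phi(\xi)$. Now every syndrome is exactly a function of the terminal's inputs, and every edge message has entropy at most $N$.

By Fano's inequality, the syndrome of a class $j$ terminal has entropy at least $nh_j-1-\eta n$ before the conditioning. The conditioning lowers this entropy by at most $1+\eta n$. Next, delete from each $H_t$ the columns of weight greater than $k$. There are at most $\gamma n$ of them. We call what remains the \emph{light syndrome}. Its entropy under $\xi$ is at least
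\begin{equation}\label{eq light}
nh_j-2-3\gamma n\ge(h_j-4\gamma)n .
\end{equation}

\paragraph{A Random Terminal:}
A \emph{group} of top pipes $B_1,\ldots,B_g$ is drawn as follows. Choose $\kappa$ uniformly in $[L]$, and a uniformly random vertex $v$ of height $\kappa d$ in the complete binary tree of height $D$. The leaves that are not below $v$ get independent uniform labels, which are shared by all $g$ pipes. The leaves below $v$ get independent uniform labels, drawn afresh for each pipe. The message of the group is $(U_{B_1},\ldots,U_{B_g})$. Let $G_1,G_2,\ldots$ be the messages of independent groups.

The first $r_j$ groups involve at most $2w2^D$ draws of labels. By the choice of $M$, these are all distinct with probability at least $1-\gamma$. In that case, each of their top pipes has a leaf whose label appears in none of the others. The subtrees containing this leaf form a path from $s$ to the top pipe, and these paths are edge-disjoint. The first $w_j$ of the top pipes therefore define a terminal of class $j$, and we let $S^j$ be its light syndrome. If the labels are not distinct, we let $S^j$ be empty. By \eqref{eq light}, condition \eqref{eq large} holds.

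\paragraph{The Revealed Information:}
A \emph{bundle} consists of the messages of $g\Lambda$ independent uniform pipes from each of the levels $0,\ldots,D-1$. Independently of the groups, choose a $\delta$-random set $\Pi$, i.i.d.\ bundles $\Gamma_1,\Gamma_2,\ldots$, and $\alpha$ uniform in $[L]$. Let
\[
A=(\bx_\Pi,\Gamma_1,\ldots,\Gamma_\alpha).
\]
These bundles contain at most $LDg\Lambda=L^4d^2\Lambda\le\gamma w$ pipes when $w$ is large. Thus $\E\Ent(A)\le\gamma N+\gamma wN\le2\gamma wN$.

\paragraph{No Group Is Essential:}
It remains to verify \eqref{eq robust}. Fix $j$ and $q\in[r_j]$. Write $S=S^j$ and $G=G_q$, and let $Z$ consist of the messages of the other $r_j-1$ groups. Let $\kappa$, $v$ and $B_1,\ldots,B_g$ be the data of group $q$.

For a top pipe $B$ and a vertex $v'$, let $K(B,v')$ consist of the messages of the subtrees that hang off the path from $v'$ to the root. There is one such subtree at each level from the height of $v'$ to $D-1$. The message $U_B$ is a function of $K(B,v')$ and the message of the subtree at $v'$. The message $K=K(B_i,v)$ is the same for all $i$, and $\Ent(K)\le DN=\gamma gN$.

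Let $v_1,\ldots,v_\Lambda$ be the descendants of $v$ at height $(\kappa-1)d$. Let $P_{i,u}$ be the message of the subtree of $B_i$ at $v_u$, and put $P_u=(P_{1,u},\ldots,P_{g,u})$. Then $G$ is a function of $(K,P_1,\ldots,P_\Lambda)$. Choose $\lambda$ uniformly in $[\Lambda]$, and put $P_{-\lambda}=(P_u)_{u\in[\Lambda]\setminus\{\lambda\}}$. Since $S$ is a function of $(Z,G)$,
\begin{equation}\label{eq three}
\Ent(S|Z,A)\le\Ent(K)+\Ent(S|Z,A,K,P_{-\lambda})+\I(G;P_{-\lambda}|Z,A,K).
\end{equation}

To bound the second term, fix the other groups, $\kappa$, $v$ and the shared labels. Then $P_1,\ldots,P_\Lambda$ are selected by i.i.d.\ $g$-tuples of uniform pipes at level $(\kappa-1)d$, and these tuples determine the checks in $S$. The bundle $\Gamma_1$ supplies $\Lambda$ further tuples of this kind. Apply Lemma \ref{lem few}, with $\epsilon/2$ in place of $\epsilon$ and $(Z,K)$ in place of $Z$. As $\Ent(S|Z,K)\le\Ent(G)\le gN$, \eqref{eq param} gives
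\begin{equation}\label{eq second}
\E\Ent(S|Z,A,K,P_{-\lambda})\le\gamma N+\gamma gN\le2\gamma gN .
\end{equation}

The third term telescopes over the scales. For $0\le h\le L$, let
\[
\psi(h)=\E\Ent\big(U_B\,\big|\,Z,A,K(B,v')\big)\in[0,N],
\]
where $B$ is a uniform top pipe and $v'$ is a uniform vertex of height $hd$, independent of each other and of $(Z,A)$. Condition on $\kappa$. Each $B_i$ is uniform and independent of $(v,\lambda)$, so
\begin{equation}\label{eq upper}
\E\Ent(G|Z,A,K)\le g\,\psi(\kappa).
\end{equation}
Let $O_i$ consist of $K$ and all $P_{i',u}$ with $(i',u)\ne(i,\lambda)$. It determines $P_{-\lambda}$, the message $K_i=K(B_i,v_\lambda)$, and every $U_{B_{i'}}$ with $i'\ne i$. Also, $U_{B_i}$ is a function of $(K_i,P_{i,\lambda})$. Hence
\begin{align*}
\Ent(G|Z,A,K,P_{-\lambda})&\ge\sum_{i=1}^g\Ent(U_{B_i}|Z,A,O_i)\\
&=\sum_{i=1}^g\big[\Ent(U_{B_i}|Z,A,K_i)-\I(U_{B_i};O_i|Z,A,K_i)\big]\\
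&\ge\sum_{i=1}^g\big[\Ent(U_{B_i}|Z,A,K_i)-\I(P_{i,\lambda};O_i|Z,A)\big].
\end{align*}
In the last bracket, the first term has expectation $\psi(\kappa-1)$. The pipes in $O_i$ are uniform and independent of each other and of the choices behind $(P_{i,\lambda},Z,A)$. At most $g\Lambda$ of them lie at any one level. Thus $O_i$ is distributed as part of a fresh bundle, and by Fact \ref{fact chain} the second term has expectation at most $\gamma N$.

Subtracting from \eqref{eq upper} and averaging over $\kappa$, we get
\begin{equation}\label{eq third}
\E\I(G;P_{-\lambda}|Z,A,K)\le\frac gL\sum_{\kappa=1}^L\big(\psi(\kappa)-\psi(\kappa-1)\big)+\gamma gN\le2\gamma gN .
\end{equation}
By \eqref{eq three}, \eqref{eq second} and \eqref{eq third}, $\E\Ent(S|Z,A)\le5\gamma gN$, which is \eqref{eq robust}. Lemma \ref{lem layer} now yields \eqref{eq final}, contrary to the choice of $\gamma$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
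\section{Random Linear Network Coding}\label{random}
The network above is large because it must defeat every network code. If the packets are mixed at random, the same obstruction appears with no special topology.

In the \emph{uniform mixing model}, an \emph{encoder} maps $X^n$, in an arbitrary way, to finitely many packets. The packets are vectors of a common positive length over a field $\mathrm{GF}(2^\mu)$. A terminal of class $j$ receives $w_j$ linear combinations of them, with independent uniform coefficients that it knows. Its side information has conditional entropy $h_j$. For example, this is what it sees when it is joined by $w_j$ edges to a relay that holds all the packets and performs random linear network coding. The load is $w/n$ times the number of bits in a packet.

Fix the encoder, a map $\phi$ as in Definition \ref{def code}, and the law of the side information in each class. Given a terminal's coefficients, call a matrix $H$ \emph{$\eta$-usable} if $\phi(X^n)H$ is a function of the received packets and, together with the side information, determines $X^n$ with error probability at most $\eta$.

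\begin{theorem}\label{thm random}
Fix a profile and $\tau<\tsep$. There is $\eta>0$ such that the following holds for every $\epsilon>0$ and all sufficiently large $w$. For every encoder of load at most $\tau$ in the uniform mixing model, and every $\phi$, there is a class $j$ for which, with probability at least $\eta$ over the terminal's coefficients, every $\eta$-usable matrix satisfies
\[
\nnz(H)\ge\frac{n\,w^{1-\epsilon}}{\log(2m/n)} .
\]
\end{theorem}
\begin{proof}
Choose $L,\gamma,\eta,N,k,\delta$ as in Section \ref{sec proof}, but now let $g=1$, $\Lambda=\lfloor\gamma^2w\rfloor$, $\xi=X^n$ and $\bx=\phi(\xi)$. Then \eqref{eq param} again holds for large $w$. Let $G_1,G_2,\ldots$ be independent random combinations of the packets.

Suppose that the conclusion fails for every class. Then, with probability at least $1-\gamma$, the coefficients of $G_1,\ldots,G_{w_j}$ admit a usable matrix that violates the bound. Fix one such matrix for each of these coefficient tuples, and let $S^j$ be its light syndrome. For the other tuples, let $S^j$ be empty. As before, \eqref{eq large} holds.

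A bundle now consists of $\Lambda$ independent random combinations. Define $A$ as before, so that $\E\Ent(A)\le\gamma N+L\Lambda N\le2\gamma wN$.

Fix $j$ and $q\in[w_j]$, and let $Z=(G_i)_{i\in[w_j]\setminus\{q\}}$. Generate the coefficient vector of $G_q$ as a sum $\omega_1+\cdots+\omega_\Lambda$ of independent uniform vectors. If $P_u$ is the combination with coefficients $\omega_u$, then $G_q=P_1+\cdots+P_\Lambda$. For $\lambda$ uniform in $[\Lambda]$,
\[
\Ent(S^j|Z,A)\le\Ent(S^j|Z,A,P_{-\lambda})+\I(G_q;P_{-\lambda}|Z,A).
\]
By Lemma \ref{lem few}, with $\Gamma_1$ supplying the extra messages, the first term has expectation at most $2\gamma N$. The vectors $\omega_u$, $u\ne\lambda$, are jointly independent of the full sum. Hence $P_{-\lambda}$ is distributed as part of a fresh bundle, and by Fact \ref{fact chain} the second term has expectation at most $\gamma N$. Thus \eqref{eq robust} holds, and Lemma \ref{lem layer} gives a contradiction.
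\end{proof}

\begin{remark}
With enough terminals, it does not help to choose a linear encoder after the coefficients are known. Fix $n$, the field and the packet length, let the source send $w$ packets, and let $\phi$ be the identity. There are at most $2^{\tau n^2}$ linear encoders of load at most $\tau$. Suppose that each class has at least $2\tau n^2/\eta$ terminals, with independent coefficients. By Theorem \ref{thm random} and a union bound, with probability at least $1-2^{-\tau n^2}$, every such encoder leaves some terminal with no $\eta$-usable matrix having fewer than $nw^{1-\epsilon}$ non-zeros.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{conc}
For every fixed profile of max-flows and side information, we found the threshold load above which all networks admit parity-check matrices of bounded weight at all terminals. It is the load of layered multicast. Between this threshold and the cut-set bound, some networks require $w^{1-o(1)}$ non-zeros per source bit, which nearly matches dense random coding. A design that is to beat separation on all networks must therefore rely on some structure other than sparse syndromes. It remains open how large the weight must be on networks of size polynomial in $w$ when the network code may be chosen freely.

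%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}\small
\bibitem{PET} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.
\bibitem{ABCL} C. Avin, M. Borokhovich, A. Cohen, and Z. Lotker, ``Efficient joint network-source coding for multiple terminals with side information,'' arXiv:1111.5735, 2011.
\bibitem{BE} M. Bakshi and M. Effros, ``On achievable rates for multicast in the presence of side information,'' in \emph{Proc. ISIT}, 2008.
\bibitem{CEGHR} A. Coja-Oghlan, A. A. Erg\"ur, P. Gao, S. Hetterich, and M. Rolvien, ``The rank of sparse random matrices,'' in \emph{Proc. SODA}, 2020; arXiv:1906.05757.
\bibitem{Gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes}, MIT Press, 1963.
\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 10, 2006.
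\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{KT} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. STOC}, 2000.
\bibitem{LYC} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 2, 2003.
\bibitem{LXG} A. D. Liveris, Z. Xiong, and C. N. Georghiades, ``Compression of binary sources with side information at the decoder using LDPC codes,'' \emph{IEEE Commun. Lett.}, vol. 6, no. 10, 2002.
\bibitem{MBM} G. Maierbacher, J. Barros, and M. M\'edard, ``Practical source-network decoding,'' in \emph{Proc. ISWCS}, 2009.
\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommun.}, vol. 19, no. 4, 2008.
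\bibitem{RJCE} A. Ramamoorthy, K. Jain, P. A. Chou, and M. Effros, ``Separating distributed source coding from network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 6, 2006.
\bibitem{SCM} S. Salamatian, A. Cohen, and M. M\'edard, ``Efficient coding for multi-source networks using G\'acs-K\"orner common information,'' arXiv:1601.06882, 2016.
\bibitem{SU} I. Sason and R. Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 7, 2003.
\bibitem{SS} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, 1973.
\bibitem{Wu} Y. Wu, V. Stankovi\'c, Z. Xiong, and S.-Y. Kung, ``On practical design for joint distributed source and network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 4, 2009.
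\bibitem{Wyner} A. D. Wyner, ``Recent results in the Shannon theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 1, 1974.
\bibitem{YB} M. Ye and A. Barg, ``Universal source polarization and an application to a multi-user problem,'' arXiv:1408.6824, 2014.
\bibitem{YZ} R. W. Yeung and Z. Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 2, 1999.
\bibitem{ZK} L. Zosin and S. Khuller, ``On directed Steiner trees,'' in \emph{Proc. SODA}, 2002.
\end{thebibliography}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proof of Theorem \ref{thm main}(a) and (c)}\label{app}
Both constructions concatenate short random hashes with an outer LDPC code. We use two known results.

\begin{fact}[\cite{LYC}]\label{fact multicast}
If every terminal in some set has max-flow at least $r$, then for all large $\mu$ there is an $\F$-linear network code, with $\mu$ bits per edge, that delivers the same $r\mu$ bits to all of them.
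\end{fact}
\begin{fact}[\cite{Gallager,SS}]\label{fact ldpc}
For every $\gamma>0$ there are $\beta>0$ and $C_0$ such that, for all large $n$, some binary matrix with $n$ rows, at most $\gamma n$ columns and at most $C_0n$ non-zeros gives distinct syndromes to all vectors of weight at most $\beta n$.
\end{fact}

Fix a small $\gamma\in(0,1)$, and take $\beta$ and $C_0$ from Fact \ref{fact ldpc}. In both constructions, the corresponding \emph{outer syndrome} is multicast to all terminals, and its checks are included in every $H_t$. By Fact \ref{fact multicast}, this adds at most $\gamma/f_1+o(1)$ to the load as $n\to\infty$. It adds at most $C_0$ to the weight.

Cut the source into blocks of length $b$, where $b$ divides $n$. Suppose that a terminal of class $j$ learns the product of a block with a uniformly random binary matrix having at least $(h_j+\gamma)b$ columns. It searches for a consistent word among those whose conditional probability, given the side information, is at least $2^{-b(h_j+\gamma/2)}$. Since $X$ is binary, $-\log p(X|Y^t)$ has second moment at most $3$. By Chebyshev's inequality and a union bound, the search fails with probability at most
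\[
\frac{12}{\gamma^2b}+2^{-\gamma b/2}.
\]
This is at most $\beta/4$ for all $b\ge b_0$, where $b_0$ depends only on $\gamma$.

In each construction the random choices are independent across blocks, and a given terminal fails on each block with probability at most $\beta/2$. With probability tending to $1$, it therefore fails on at most a fraction $\beta$ of the blocks, and the outer syndrome corrects these. There are finitely many terminals, so some fixed outcome of the random choices has error tending to $0$ at all of them.

\paragraph{Part (a):}
Let $b=\lceil\max\{b_0,1/\gamma\}\rceil$. Hash each block with a random matrix having $\lceil(h_J+\gamma)b\rceil$ columns. Class $j$ is to receive the first $\lceil(h_j+\gamma)b\rceil$ bits of every hash. The bits needed by class $j$ and by no earlier class number at most $(h_j-h_{j-1}+2\gamma)n$. Multicast them to the classes $j,\ldots,J$, using Fact \ref{fact multicast} with $r=w_j$. The total load is at most $\tsep+(2J+1)\gamma/f_1+o(1)$, which is below $\tau$ for small $\gamma$ and large $n$. The weight is at most $2b+C_0$, independently of the network.

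\paragraph{Part (c):}
Fix $\tau'$ with $\tcut<\tau'<\tau$, and take $\gamma<f_1\min\{\tau'-\tcut,\tau-\tau'\}$. Let $\mu=\lceil C_1\log(2w\Delta)\rceil$ and $b=\lfloor w\mu/\tau'\rfloor$, where $C_1$ is a large constant; in particular, $b\ge b_0$. Hash each block with a random binary matrix into $w\mu$ bits, viewed as $w$ symbols of $\mathrm{GF}(2^\mu)$. Send these with a scalar linear network code whose local coefficients are independent and uniform.

Consider a terminal of class $j$, and fix $w_j$ edge-disjoint paths to it. The transfer matrix from the first $w_j$ symbols to the last edges of these paths has a determinant of degree at most $w\Delta$ in the coefficients. This polynomial is non-zero, as routing along the paths shows. By the Schwartz--Zippel lemma, it vanishes with probability at most $w\Delta/2^\mu\le\beta/4$. When it does not vanish, the bits on these $w_j$ edges form a uniformly random linear hash of the block, of length
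\[
w_j\mu\ge f_j\tau'b\ge(h_j+\gamma)b .
\]
The block is thus decoded with probability at least $1-\beta/2$.

We take the bits on these edges, over all blocks, together with the outer syndrome, as the terminal's syndrome. The weight is at most $w\mu+C_0=O(w\log(2w\Delta))$. The load is at most $w\mu/b+\gamma/f_1+o(1)$, which is below $\tau$ for large $C_1$ and large $n$. \qed

\end{document}
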